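# Optimal Ultimate Error of Attitude and Rate Tracking with Noisy Sensors and Finite Reference Preview

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic filter-based attitude controllers on $SO(3)$ guarantee an ultimate bound on the mean-square tracking error. This paper determines how small that bound can be. The body has known inertia, unconstrained torque and an unknown constant disturbance. Its gyroscope and vector sensors carry unknown constant biases and white noise of intensity $\sigma$. The controller sees the reference $H$ time units ahead. The error combines attitude and angular velocity, and is taken in the worst case over references, initial rates, biases and disturbances of known maximal size. If the three principal moments of inertia are distinct, the optimal ultimate mean-square error has exact order $\min\{\sigma^2,1/(1+H)\}$. It is therefore positive for every finite preview, although no noise drives the body. The lower bound covers every controller, neural or otherwise, and persists when the biases and the disturbance are known. If two principal moments coincide, the error can be made arbitrarily small without preview. Finally, with distinct moments and a steady spin about the intermediate axis, even unlimited preview leaves a worst-case cumulative error of order at least $\sigma\sqrt T$ by time $T$.

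## I. Introduction

Satellites and aerial vehicles must follow commanded rotations using gyroscopes and direction sensors that are biased and noisy. Without noise, observers recover the attitude and a constant gyro bias asymptotically [2], and they can be coupled to tracking laws [3]. With noise, the usual guarantee is an ultimate bound. Hashim and Vamvoudakis [1] combine a neural network stochastic filter with a disturbance-rejecting control law, and state that the closed-loop errors are semi-globally uniformly ultimately bounded. In their simulations, the steady-state estimation error falls as neurons are added.

The model of [1] suggests that much more should be possible. Noise enters only through the sensors. The inertia is known and the disturbance is constant, so finitely many unknown numbers determine the entire response to the applied torque. One might expect a good learning controller to identify them and make the ultimate error as small as desired. We show that with finite preview this is possible exactly for axisymmetric bodies, and we find the order of the error that remains for all other bodies.

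Lower bounds on control performance often come from instability. For linear plants, unstable poles impose a minimum data rate [4] or signal-to-noise ratio [5]. Wan, Li and Hovakimyan [6] relate the required information to mean-square error in continuous time. For nonlinear plants, Garcia, Kawan and Yüksel [7] bound channel capacity by the average logarithm of the Jacobian determinant, and Kawan [8] treats invariance of uniformly hyperbolic sets. The value of reference preview is understood for linear tracking, notably with nonminimum phase zeros [9].

These results do not settle the present problem. First, Euler's equations preserve volume, so the determinant bound is zero. Second, a mean-square criterion permits rare large maneuvers, so the state need not stay near a hyperbolic set. Third, such maneuvers help: they can exchange expanding and contracting directions and thereby cancel the instability.

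The contributions, under the model of Section III, are as follows.

1) For a body with distinct principal moments, every controller with finite preview $H$ has worst-case ultimate error at least $c\min\{\sigma^2,1/(1+H)\}$. For a suitable random reference and initial rate, the time-averaged bound holds almost surely.
2) Explicit controllers attain this order for all $\sigma$ and $H$, with unknown constant biases and disturbance.
3) For an axisymmetric body, the infimum of the ultimate error is zero without preview.
4) For distinct moments and a steady intermediate-axis spin, the cumulative error is asymptotically at least $c\sigma\sqrt T$, almost surely for a random initial rate, whatever the preview.

To the best of our knowledge, no controller-independent error floor was known for this model. Several ideas in the proofs are borrowed. The comparison of information with error follows [5], [6]. Growth under random rotations goes back to Furstenberg [10]. Lemma 2 is a weighted version of Yomdin's reparametrization argument [11]. Cancelling growth by exchanging directions is the idea behind the Mañé–Bochi theorem [12].

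Section II fixes notation. Section III formulates the problem and states the main theorem. Section IV proves the lower bounds, Section V constructs the controllers, and Section VI concludes.

## II. Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms, $\mathbf e_i$ for the standard basis, and $[u]_\times v=u\times v$. The vector $\Upsilon(Q)$ is defined by $[\Upsilon(Q)]_\times=(Q-Q^\top)/2$. For $Q\in SO(3)$, put $\|Q\|_{\rm I}=\frac14{\rm Tr}(I-Q)$, so that $\|Q-I\|^2=4\|Q\|_{\rm I}$.

The inertia is $J={\rm diag}(J_1,J_2,J_3)$ with $0<J_1\le J_2\le J_3$. The body is *triaxial* if the $J_i$ are distinct, and *axisymmetric* otherwise. Define
$$f(x)=J^{-1}[Jx]_\times x=(-a_1x_2x_3,\ a_2x_1x_3,\ -a_3x_1x_2)^\top,$$
where $a_1=(J_3-J_2)/J_1$, $a_2=(J_3-J_1)/J_2$ and $a_3=(J_2-J_1)/J_3$. The Jacobian $A(x)=Df(x)$ is linear in $x$ and has trace zero. Moreover,
$$x^\top Jf(x)=0,\qquad f(x)-f(y)=A\big(\tfrac{x+y}2\big)(x-y)=A(y)(x-y)+f(x-y).\tag{1}$$
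A *transition matrix along* $x(\cdot)$ is a transition matrix of $\dot v=A(x(t))v$.

For a triaxial body, let $\langle u,v\rangle=\sum_i u_iv_i/a_i$, with norm $|\cdot|$. Call the rotations of this inner product *$\star$-rotations*, and set $A_i=A(\mathbf e_i)$. Direct calculation gives two facts:

- $A_1$ and $A_3$ are skew-adjoint and generate the $\star$-rotations about the first and third axes.
- $A_2$ is self-adjoint with eigenvalues $\nu,0,-\nu$, where $\nu=\sqrt{a_1a_3}$.

Let $p$ be a unit eigenvector of $A_2$ for $\nu$, and fix $a>0$ with $|A(x)|\le a|x|$.

## III. Problem Formulation

### A. Attitude Dynamics and Measurements

Let $U$ be the time integral of the control torque. The dynamics and the integrated measurements are
$$\dot R=R[\Omega]_\times,\qquad J\,d\Omega=([J\Omega]_\times\Omega+d)\,dt+dU,\tag{2}$$
$$dY_0=(\Omega+W_b)\,dt+\sigma\,d\beta_0,\qquad dY_i=(R^\top r_i+b_i)\,dt+\sigma\,d\beta_i,\quad 1\le i\le N.\tag{3}$$
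Here $\sigma>0$, and the $\beta_i$ are independent standard Brownian motions in $\mathbb R^3$. The $r_i$ are known unit vectors with $r_1\times r_2\ne0$. The disturbance $d$ and the biases $W_b,b_i$ are constant. This is the model of [1] with white noise in every channel. (The stability analysis in [1] omits the vector noise, but its measurement model and simulations include it.)

We allow any continuous $U$ with $U(0)=0$, so the raw gyro signal may be fed back. By (1), the energy of $\Omega-J^{-1}U$ satisfies a linear differential inequality, so (2) has global solutions. If two solutions share the same $U$ and have disturbances $d,d'$, their difference $\delta=\Omega-\Omega'$ satisfies
$$\dot\delta=A\big(\tfrac{\Omega+\Omega'}2\big)\delta+J^{-1}(d-d').\tag{4}$$

The reference obeys $\dot R_d=R_d[\Omega_d]_\times$ with $\Omega_d\in C^1$.

**Assumption 1.** A known $\gamma>0$ bounds $\|\Omega_d(t)\|$, $\|\dot\Omega_d(t)\|$, $\|\Omega(0)\|$, $\|d\|$, $\|W_b\|$ and all $\|b_i\|$.

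An *instance* is a choice of reference, initial state, disturbance and biases satisfying Assumption 1. Positive constants $c,C$ depend only on $J$, the $r_i$ and $\gamma$, and may change between lines.

### B. Controllers and Ultimate Error

**Definition 1.** A *controller with preview $H\ge0$* is a measurable rule producing a continuous $U$ from any measurement record. The value $U(t)$ may depend on $Y$ up to time $t$, the reference up to time $t+H$, and an independent random seed. The closed loop must have a unique strong solution that depends measurably on the instance.

Define the instantaneous error, the cumulative error and the optimal ultimate error by
$$\ell(t)=\|RR_d^\top\|_{\rm I}+\|\Omega-\Omega_d\|^2,\qquad \mathcal C(T)=\int_0^T\ell(t)\,dt,$$
$$\mathcal E(\sigma,H)=\inf_{\text{controllers}}\ \sup_{\text{instances}}\ \limsup_{t\to\infty}\mathbb E[\ell(t)].$$

**Theorem 1.** *Consider (2)–(3) under Assumption 1. If the body is triaxial, then for all $\sigma>0$ and $0\le H<\infty$,*
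$$c\min\Big\{\sigma^2,\frac1{1+H}\Big\}\le\mathcal E(\sigma,H)\le C\min\Big\{\sigma^2,\frac1{1+H}\Big\}.$$
*If the body is axisymmetric, then $\mathcal E(\sigma,H)=0$ for all $\sigma>0$ and $H\ge0$.*

The body simulated in [1], with moments $0.015$, $0.016$ and $0.03$, is triaxial. The discrete algorithm of [1], with samples formed from increments of $Y$, is a controller with $H=0$. Its worst-case ultimate error is therefore at least $c\min\{\sigma^2,1\}$, for all gains and any number of neurons.

## IV. Lower Bounds for Arbitrary Controllers

In this section the body is triaxial and $\lambda=\gamma\nu$. Since $|\langle v,A(\Omega_d)v\rangle|\le\lambda|v|^2$, a transition matrix along $x(\cdot)$ over $[t,t']$ and its inverse both have norm at most
$$\exp\Big(\lambda(t'-t)+a\int_t^{t'}|x-\Omega_d|\Big).\tag{5}$$

We show that accurate tracking of a suitable reference stretches the initial uncertainty exponentially. The controller must then keep acquiring information, and the sensors supply it only when the body deviates from the reference.

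### A. Random Reference and Growth of Perturbations

Let $R_d(0)=I$. The reference consists of blocks of integer length $P$, each with three parts.

1) *Pause.* $\Omega_d=0$ for $\lceil H\rceil+1$ time units.
2) *Turn.* During a fixed integer time depending only on $J$ and $\gamma$, the reference makes three smooth rest-to-rest rotations about $\mathbf e_1,\mathbf e_3,\mathbf e_1$. Using Euler angles, choose them so that the transition matrix $O_k$ along $\Omega_d$ in block $k$ is a Haar-distributed $\star$-rotation. The $O_k$ are independent.
3) *Spin.* $\Omega_d$ rises smoothly along $\mathbf e_2$ to $\gamma\mathbf e_2$ in two time units, stays there for $L$ units, and returns to zero in two units.

Here $L=L_0(\lceil H\rceil+1)$, with an integer $L_0=L_0(J,\gamma)$ chosen below. Thus $P\le C(1+H)$, and Assumption 1 can be respected throughout. The reference, the initial state, the noise and the seed are independent.

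**Lemma 1.** *Use any controller with preview $H$. Let $\dot v=A(\Omega)v$ along the closed-loop trajectory, with $v(0)\ne0$ fixed. Almost surely, as $T\to\infty$ through multiples of $P$,*
$$\log|v(T)|\ge\tfrac34\lambda T-C(1+H)\,\mathcal C(T)-o(T).$$

*Proof.* Let $\mathcal K_\eta=\{v:|\langle v,p\rangle|\ge\eta|v|\}$. Call block $k$ *aligned* if $O_kv(kP)\in\mathcal K_{0.01}$. At time $kP$, the preview does not reach the end of the pause. Hence $O_k$ is independent of $v(kP)$ and of all earlier blocks. A coordinate of a uniform point on the sphere is uniform on $[-1,1]$, so the blocks are independently aligned with probability $0.99$.

Call a block *quiet* if $\int\ell\le c_0$ over it, where $c_0$ is small and independent of $H$ and $L$. Consider a quiet aligned block.

During the pause, $Q=R_d^\top R$ satisfies $\dot Q=Q[\Omega]_\times$, so
$$\Big|\frac d{dt}\|Q\|_{\rm I}\Big|\le C\|Q-I\|\,\|\Omega\|\le C\ell.$$
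The pause lasts at least one time unit, and therefore $\|Q-I\|\le C\sqrt{c_0}$ throughout it. Put $u=\Upsilon(Q)$. Then $\dot u=\Omega+\rho$, where $\rho=\Upsilon((Q-I)[\Omega]_\times)$ satisfies $|\rho|\le C\ell$. For $w=(I-A(u))v$ we obtain
$$\dot w=-\big(A(\rho)+A(u)A(\Omega)\big)v,\qquad |\dot w|\le C\ell\,|w|.$$
By Gronwall's inequality, the transition matrix over the pause is $I+O(\sqrt{c_0})$, however long the pause is.

The turn and the rising ramp have bounded duration. Their transition matrix is therefore $e^{\theta A_2}O_k+O(\sqrt{c_0})$ for a fixed $\theta>0$. The matrix $e^{\theta A_2}$ preserves $\mathcal K_{0.01}$ and increases $|\langle v,p\rangle|$. For small $c_0$, the constant spin thus begins with $v\in\mathcal K_{0.005}$ and $|\langle v,p\rangle|\ge0.005|v(kP)|$.

Each unit of constant spin has transition matrix $e^{\gamma A_2}+O(\sqrt{c_0})$. The unperturbed matrix maps $\mathcal K_{0.005}\setminus\{0\}$ into its interior and multiplies $\langle v,p\rangle$ by $e^\lambda$. For small $c_0$, it follows that
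$$\text{each unit step preserves }\mathcal K_{0.005}\text{ and, on it, multiplies }|\langle v,p\rangle|\text{ by at least }e^{0.9\lambda}.\tag{6}$$
The falling ramp loses only a bounded factor. So $\log|v|$ gains at least $0.9\lambda L-C$ over the block. Choose $L_0$ so that this is at least $0.8\lambda P$.

In an arbitrary block, (5) shows that the gain is at least $-2\lambda P-C\int\ell$. At most $\mathcal C(T)/c_0$ blocks are not quiet. Summing and using the strong law of large numbers gives
$$\log|v(T)|\ge(0.8-2.8\cdot0.01)\lambda T-(2.8\lambda P/c_0+C)\,\mathcal C(T)-o(T).\qquad\blacksquare$$

### B. Length of the Uncertainty Set

A stretched set could fold back and remain near the reference. The next lemma limits such folding, uniformly in the torque.

**Lemma 2.** *There are an integer $m$ and a constant $K$, depending only on $J$ and $\gamma$, with the following property. Fix any admissible reference, any $d$ and any continuous $U$. Let $\Omega_s$ solve (2) from $\Omega_s(0)=\Omega^\circ+sv_0$, $s\in[0,1]$. For every multiple $T$ of $m$,*
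$$\int_0^1|\partial_s\Omega_s(T)|\exp\Big(-K\int_0^T|\Omega_s-\Omega_d|^2dt\Big)ds\le C(1+|v_0|)\,e^{2\lambda T/3}.$$

*Proof.* Put $\Lambda=e^{\lambda m+2}$. Choose $m$, then $\varepsilon>0$, then $c_1>0$ so that
$$6\lceil\sqrt{2\Lambda}\rceil+1\le e^{2\lambda m/3},\quad am\Lambda^2\varepsilon\le1,\quad a\sqrt{mc_1}\le1,\quad 2\Lambda\sqrt{c_1/m}\le\varepsilon.$$
Call an interval $\mathcal I\subset[0,1]$ of length $|\mathcal I|$ *tame at time $t$* if
$$|\mathcal I|\sup_{\mathcal I}|\partial_s\Omega_s(t)|\le\varepsilon,\qquad|\mathcal I|^2\sup_{\mathcal I}|\partial_s^2\Omega_s(t)|\le\varepsilon.$$
Let $\mathcal I$ be tame at $t$, and put $q(s)=\int_t^{t+m}|\Omega_s-\Omega_d|^2$. We will find intervals $\mathcal I_\alpha$, tame at $t+m$, and weights $w_\alpha\ge0$ such that
$$e^{-Kq(s)}\mathbf 1_{\mathcal I}(s)\le\sum_\alpha w_\alpha\mathbf 1_{\mathcal I_\alpha}(s),\qquad\sum_\alpha w_\alpha\le e^{2\lambda m/3}.\tag{7}$$
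This suffices. Indeed, $[0,1]$ is covered by at most $1+|v_0|/\varepsilon$ intervals that are tame at time zero. Iterate (7), and note that $\int|\partial_s\Omega_s(T)|\,ds\le\varepsilon$ on any interval that is tame at $T$.

*Step 1: derivative bounds.* Let $\mathcal I'\subset\mathcal I$ have length $|\mathcal I|/n$ and contain a point $s_*$ with $q(s_*)\le q_*$. Put $G=\exp(\lambda m+a\sqrt{mq_*}+1)$, and suppose that $amG\varepsilon/n<1$.

As long as every trajectory from $\mathcal I'$ stays within $1/(am)$ of $\Omega_{s_*}$, (5) bounds its transition matrices by $G$. Then $|\mathcal I'|\,|\partial_s\Omega_s|\le G\varepsilon/n<1/(am)$. By continuity, the restriction holds on all of $[t,t+m]$.

The derivatives $v=\partial_s\Omega_s$ and $w=\partial_s^2\Omega_s$ satisfy $\dot w=A(\Omega_s)w+A(v)v$. Consequently, at time $t+m$,
$$|\mathcal I'|\,|v|\le\frac{G\varepsilon}n,\qquad|\mathcal I'|^2|w|\le\frac{G\varepsilon}{n^2}(1+amG^2\varepsilon).\tag{8}$$

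*Step 2: points with $q(s)>c_1$.* For $j\ge1$, let $G_j$ be the value of $G$ for $q_*=j$. Cut $\mathcal I$ into $n_j=\lceil2G_j^2\rceil$ equal parts. Keep those containing a point with $\max\{c_1,j-1\}<q(s)\le j$. They are tame at $t+m$ by (8). Give each the weight $e^{-K\max\{c_1,j-1\}}$. Since $\log n_j=O(\sqrt j)$, the total weight over all $j$ is at most one when $K$ is large.

*Step 3: points with $q(s)\le c_1$.* Call these points *cheap*. If one exists, apply (8) with $n=1$ and $G\le\Lambda$. Cut $\mathcal I$ into $\lceil\sqrt{2\Lambda}\rceil$ equal parts. On one part, reparametrize $s\mapsto\Omega_s(t+m)$ affinely as $\phi:[0,1]\to\mathbb R^3$. Then $|\phi''|\le\varepsilon$.

Put $D=|\phi'(0)|$, and cut this part into $k=\lceil D/\varepsilon\rceil+1$ equal pieces. All of them are tame at $t+m$.

The difference $\delta$ of two cheap trajectories satisfies $\int_t^{t+m}|\delta|^2\le4c_1$. By (4) and (5), $|\delta(t+m)|\le2\Lambda\sqrt{c_1/m}\le\varepsilon$. On the other hand, $|\phi(x)-\phi(x')|\ge D|x-x'|-\varepsilon$. The cheap points therefore lie in an interval of relative length at most $\min\{1,2\varepsilon/D\}$. Such an interval meets at most $k\min\{1,2\varepsilon/D\}+2\le6$ pieces. Give these pieces weight one.

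The total weight from Steps 2 and 3 is at most $6\lceil\sqrt{2\Lambda}\rceil+1$, which proves (7). $\blacksquare$

### C. Information Supplied by the Sensors

Fix $R(0)$, $d$ and the biases. Let $Y^\circ$ be the fictitious record obtained by putting $(R_d,\Omega_d)$ in place of $(R,\Omega)$ in (3). If the controller is fed $Y^\circ$, its output $U$ is independent of $\Omega(0)$.

**Lemma 3.** *Let $F_n\ge0$ be a measurable function of $\Omega(0)$, the reference, the seed and the record up to a deterministic time $T_n$. Suppose that $\mathbb E[F_n(Y^\circ)]\le B_n$. In the true closed loop, almost surely for all large $n$,*
$$\log F_n(Y)\le\log B_n+3\log n+4N\sigma^{-2}\mathcal C(T_n).$$

*Proof.* Stack $\Omega-\Omega_d$ and the vectors $(R-R_d)^\top r_i$, and divide by $\sigma$ to obtain $g$. Then $\|g\|^2\le4N\sigma^{-2}\ell$. The record $Y$ is $Y^\circ$ with $\beta$ replaced by $\beta+\int g$. Put
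$$Z_T=\exp\Big(\int_0^Tg^\top d\beta+\frac12\int_0^T\|g\|^2dt\Big).$$
Apply Girsanov's theorem [13] with $g$ stopped when $\int\|g\|^2$ reaches $j$, and let $j\to\infty$. This gives $\mathbb E[F_n(Y)/Z_{T_n}]\le B_n$. By Markov's inequality and the Borel–Cantelli lemma, $F_n(Y)\le n^2B_nZ_{T_n}$ for all large $n$. Finally, $Z_T\exp(-\int_0^T\|g\|^2)$ is a nonnegative supermartingale, so it is almost surely bounded. $\blacksquare$

**Theorem 2.** *Let the body be triaxial, and let the reference be that of Section IV-A. Fix $R(0)$, $d$ and all biases, which the controller may know. Let $\Omega(0)$ be uniform on any nondegenerate segment allowed by Assumption 1. Every controller with preview $H$ satisfies, almost surely,*
$$\liminf_{T\to\infty}\frac{\mathcal C(T)}T\ge\frac{\lambda}{48N\sigma^{-2}+C(1+H)}.$$

*Proof.* Write $\Omega(0)=\Omega^\circ+sv_0$ with $s$ uniform on $[0,1]$, and take $T=T_n=nmP$. Let $F_n$ be the integrand of Lemma 2, with $U$ computed from the record and held fixed when differentiating in $s$. Under $Y^\circ$, the input is independent of $s$. Lemma 2 therefore gives $\mathbb E[F_n(Y^\circ)]\le C(1+|v_0|)e^{2\lambda T/3}$.

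In the true closed loop, $v=\partial_s\Omega_s$ solves $\dot v=A(\Omega)v$. Lemma 3 yields
$$\log|v(T)|\le\tfrac23\lambda T+(C+4N\sigma^{-2})\,\mathcal C(T)+o(T).$$
Comparison with Lemma 1 gives $(4N\sigma^{-2}+C(1+H))\,\mathcal C(T)\ge\lambda T/12-o(T)$. Monotonicity of $\mathcal C$ extends this to all large $T$. $\blacksquare$

By Fubini's theorem, the conclusion holds almost surely for some deterministic instance. Fatou's lemma, applied to $T^{-1}\int_{t_0}^T\ell$ for arbitrary $t_0$, then proves the lower bound in Theorem 1.

The next result concerns a reference that is known in full.

**Theorem 3.** *Let the body be triaxial and $\Omega_d\equiv\gamma\mathbf e_2$. Fix $R(0)$, $d$ and all biases, and let $\Omega(0)$ be uniform on a ball. Every controller satisfies $\liminf_{T\to\infty}\mathcal C(T)/\sqrt T\ge c\sigma$ almost surely.*

*Proof.* Call a window $[k,k+L]$ with integer endpoints *calm* if $\int|\Omega-\Omega_d|^2\le c_2$ over it, where $c_2$ is small enough for (6). Fix $U$, and let $\mathcal A$ be the set of values of $\Omega(k)$ that make the window calm.

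Take two trajectories starting in $\mathcal A$. Their midpoint is also calm. By (4) and (5) on the first and last unit intervals, their difference satisfies $|\delta(k)|,|\delta(k+L)|\le C$. If $\delta(k)$ is parallel to $p$, then (6) gives $|\delta(k)|\le Ce^{-0.9\lambda L}$. Integrating over lines parallel to $p$ shows that ${\rm vol}(\mathcal A)\le Ce^{-0.9\lambda L}$.

The map $\Omega(0)\mapsto\Omega(k)$ preserves volume because ${\rm Tr}\,A=0$. For integer $T$, let $F_T$ be the sum of $e^{0.9\lambda L}$ over all calm windows in $[0,T]$. Then $\mathbb E[F_T(Y^\circ)]=O(T^2)$. By Lemma 3, almost surely for large $T$, every calm window satisfies
$$0.9\lambda L\le4N\sigma^{-2}\mathcal C(T)+O(\log T).\tag{9}$$
Among $n=\lceil C\,\mathcal C(T)\rceil+1$ disjoint windows of length $\lfloor T/n\rfloor$, at least one is calm. If $\mathcal C(T)\le c\sigma\sqrt T$ and $T$ is large, its length is at least $\sqrt T/(2Cc\sigma)$. This contradicts (9) when $c$ is small. $\blacksquare$

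## V. Filter-based Controllers Attaining the Bound

The controllers below are designed to prove sharpness. Their transients are far too long for practical use.

### A. Estimation, Control Law and Calibration

**Lemma 4.** *For each $B$ there is $C_B$ with the following property. Any two solutions of (2) on $[0,1]$, with the same $U$ and with $\|\Omega\|,\|\Omega'\|\le B$, satisfy*
$$\Delta:=\sup_t\big(\|R-R'\|+\|\Omega-\Omega'\|\big)+\|d-d'\|\le C_B\max_i\sup_t\Big\|\int_0^t(R-R')^\top r_i\Big\|.$$

*Proof.* Write the last maximum as $\epsilon\Delta$, so that $\epsilon\le1$. Constants here may depend on $B$. We use Landau's interpolation inequality on $[0,1]$: if $\|\phi\|\le\epsilon\Delta$ and $\|\phi''\|\le C\Delta$, then $\|\phi'\|\le C\sqrt\epsilon\,\Delta$.

Apply it to $\phi=\int(R-R')^\top r_i$. Since $r_1\times r_2\neq0$, this gives $\|R-R'\|\le C\sqrt\epsilon\,\Delta$. Next apply it to $\phi=R'R^\top-I$. Here $\phi'=R'[\Omega'-\Omega]_\times R^\top$, and $\|\phi''\|\le C\Delta$ by (4). We obtain $\|\Omega-\Omega'\|\le C\epsilon^{1/4}\Delta$. Integrating (4) gives the same bound for $\|d-d'\|$. Hence $\Delta\le C\epsilon^{1/4}\Delta$, so $\epsilon$ is bounded below unless $\Delta=0$. $\blacksquare$

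Given a compact family of candidate solutions, a *fit* is a measurably chosen candidate whose integrated outputs are closest to the record in supremum norm. Estimates $\hat b_i$ are used for the vector biases. Suppose that the true solution is a candidate and its misfit is at most $\zeta$. Lemma 4 then bounds the errors of the fit by $C_B\cdot2\zeta$.

For a nominal motion $(R_n,\Omega_n)$, estimates $\hat d,\hat W$ and a gain $\kappa\ge0$, consider the control law
$$dU=(J\dot\Omega_n-[J\Omega_n]_\times\Omega_n-\hat d)\,dt-\kappa J\big(dY_0-(\Omega_n+\hat W)\,dt\big).\tag{10}$$
Put $x=\Omega-\Omega_n$, $\tilde d=d-\hat d$, $\tilde W=W_b-\hat W$ and $V=x^\top Jx$. Then
$$dx=\big(A(\Omega_n)x+f(x)-\kappa x+J^{-1}\tilde d-\kappa\tilde W\big)dt-\kappa\sigma\,d\beta_0.\tag{11}$$
If $\kappa\ge1+C\sup\|\Omega_n\|$, Itô's formula and (1) give
$$dV\le\big(-\kappa V+C(\|\tilde d\|^2+\kappa\|\tilde W\|^2+\kappa^2\sigma^2)\big)dt-2\kappa\sigma x^\top J\,d\beta_0.\tag{12}$$
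The case $\Omega_n=\hat d=\hat W=0$, $\kappa=1$ is called *damping*. For damping, Itô's formula also gives, conditionally on the starting state,
$$\mathbb E[V(t)^j]\le e^{-t}V(0)^j+C_\sigma,\qquad j=1,2.\tag{13}$$

The biases $b_i$ can be estimated to any mean-square accuracy in a finite preliminary phase, uniformly over instances. Use (10) with $\Omega_n=\rho\mathbf e_j$, $\rho\ge1$, $\kappa=1+C\rho$ and zero estimates. By (12), $\mathbb E\|x\|^2$ is ultimately at most $C(1+\sigma^2)\rho$. The vector $z=R^\top r_i$ satisfies $\dot z=\rho\,z\times\mathbf e_j+z\times x$, so
$$\Big\|\frac1t\int_0^tz\times\mathbf e_j\Big\|\le\frac1\rho\Big(\frac2t+\frac1t\int_0^t\|x\|\Big).$$
Thus $Y_i(t)\times\mathbf e_j/t$ estimates $b_i\times\mathbf e_j$ with mean-square error $O((1+\sigma^2)/\rho)+o(1)$. Doing this for $j=1,2$ with large $\rho$ determines $b_i$ as accurately as required.

### B. Small Noise

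**Theorem 4.** *For every body and every $\sigma\le1$, $\mathcal E(\sigma,0)\le C\sigma^2$.*

*Proof.* First calibrate so that $\mathbb E\|\hat b_i-b_i\|^2\le\sigma^2$. At each later integer time $k$, compute a fit on $[k-1,k]$. The candidates are driven by the recorded $U$ and satisfy $\|\Omega\|\le B$ and $\|d\|,\|W_b\|\le\gamma$. This gives $\hat R(k),\hat d,\hat W$. If there is no candidate, use any admissible values.

Choose $\|\psi\|\le\pi$ with $e^{[\psi]_\times}=\hat R(k)R_d(k)^\top$. Fix a smooth $\chi:[0,1]\to[0,1]$ that goes from one to zero and is flat at both ends. On $[k,k+1]$, apply (10) with a fixed large $\kappa$ and
$$R_n=e^{\chi(t-k)[\psi]_\times}R_d,\qquad\Omega_n=\Omega_d+\dot\chi(t-k)R_d^\top\psi.\tag{14}$$
This requires no preview. The rate $\Omega_n$ is continuous and bounded independently of $B$.

By (12), if this phase starts at $t_0$, then
$$V(t)\le e^{-(t-t_0)}V(t_0)+C_1+\int_{t_0}^te^{-(t-u)}d\mathcal M(u),\qquad d\langle\mathcal M\rangle\le C\sigma^2V\,dt,$$
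where $C_1$ is independent of $B$ and $\sigma$. Thus $\mathbb EV$ is ultimately bounded. By Doob's inequality, the supremum of the stochastic integral on $[k-1,k]$ ultimately has mean square at most $C\sigma^2$. Choose $B$ so that $V\le C_1+2$ implies $\|\Omega\|\le B$. Chebyshev's inequality gives
$$\limsup_{k\to\infty}\mathbb P\Big\{\sup_{[k-1,k]}\|\Omega\|>B\Big\}\le C\sigma^2.$$

On this event, the errors in $\hat R(k),\hat d,\hat W$ are bounded by $C$. Off it, the true solution is a candidate. Lemma 4 then controls $\hat R(k)$ and $\hat d$, and the gyro channel controls $\hat W$. All three errors thus have ultimate mean square at most $C\sigma^2$. Substituting in (12) gives $\limsup\mathbb EV\le C\sigma^2$.

Finally, $\frac d{dt}(RR_n^\top)=R[x]_\times R_n^\top$, so $R-R_n$ obeys the same mean-square bound. Each interval ends with $R_n=R_d$, so the next $\psi$ obeys it as well. The claim follows from (14). $\blacksquare$

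### C. Use of Preview

A *plan* is a nominal motion of integer duration $F\ge3$. It starts from a prescribed state with $\|\Omega_n\|\le2$, ends at rest, and satisfies $\|\Omega_n\|,\|\dot\Omega_n\|\le C$. The *rest plan* brakes linearly during the first time unit and then stays at rest. Its transition matrices are bounded by $C$.

**Lemma 5.** *For a triaxial body and $H\ge2$, there is a plan computable with preview $H$ whose transition matrices are bounded by $e^{CH}$. It equals the reference outside a fixed set of times of measure at most $2+F/\lfloor H\rfloor$.*

*Proof.* Let $\Phi$ be the transition matrix along $\Omega_n$. A rest-to-rest rotation through $\theta$ about $\mathbf e_i$ multiplies $(R_n^\top,\Phi)\in SO(3)\times SL(3,\mathbb R)$ on the left by $e^{\theta X_i}$, where $X_i=(-[\mathbf e_i]_\times,A_i)$.

The $A_i$ generate $\mathfrak{sl}(3)$. Indeed, $A_1$ and $A_3$ generate the skew-adjoint matrices, which act irreducibly on the traceless self-adjoint ones, and $A_2\neq0$. So the Lie algebra generated by the $X_i$ projects onto both $\mathfrak{so}(3)$ and $\mathfrak{sl}(3)$. These algebras are simple and nonisomorphic, so it is their direct sum.

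If elements $X_i$ generate the Lie algebra of a connected Lie group, every group element is a finite product of factors $e^{\theta X_i}$ [14]. By Baire's theorem, on a compact set a bounded number of factors with $|\theta|\le1$ suffices.

Hence any two states with rates at most $\gamma+2$ can be joined in one time unit, with bounded rate and acceleration, and with any prescribed $\star$-rotation as transition matrix. To do so, brake linearly in the first third of the unit and accelerate linearly in the last third. The group element required in the middle third lies in a fixed compact set.

Divide time into blocks of length $\lfloor H\rfloor$. In each block, use the first unit for such a maneuver, ending on the reference, and then follow the reference. At the start of a block, take singular value decompositions, with $\star$-rotations $O_i$, of the accumulated matrix and of the reference's transition matrix after the maneuver:
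$$\Phi=O_1e^{{\rm diag}(y)}O_2,\qquad\Phi_{\rm ref}=O_3e^{{\rm diag}(y')}O_4.$$
The second is known from the preview. Order $y$ decreasingly and $y'$ increasingly, and choose the maneuver's transition matrix to be $O_4^{-1}O_1^{-1}$. The block then ends with $\Phi=O_3e^{{\rm diag}(y+y')}O_2$.

Let ${\rm sp}(y)=\max_iy_i-\min_iy_i$. Opposite ordering gives ${\rm sp}(y+y')\le\max\{{\rm sp}(y),{\rm sp}(y')\}$, and (5) gives ${\rm sp}(y')\le2\lambda H$. Since $\det\Phi=1$, induction yields $|\Phi^{\pm1}|\le e^{2\lambda H}$ at all block boundaries. Intermediate times cost a factor $e^{CH}$. Truncate at time $F-1$ and brake during the last unit. $\blacksquare$

To follow a plan without feedback, the controller needs a precise initial estimate. It obtains one near rest, and the next lemma lets it verify that it is near rest.

**Lemma 6.** *There are $\eta,B>0$ such that every solution of (2) on $[0,1]$ with $U=0$ and an arbitrary constant disturbance $D$ satisfies*
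$$S:=\sum_i\Big(1-\Big\|\int_0^1R^\top r_i\Big\|^2\Big)\le2\eta\quad\Longrightarrow\quad\sup\|\Omega\|+\|D\|\le B.$$

*Proof.* We have $S=\min_{(u_i)}\int_0^1\sum_i\|R^\top r_i-u_i\|^2$, the minimum being over constant vectors. Put $\mu(t)=\|\Omega(t)\|+\|D\|^{1/2}$. If $\mu(0)=1$, then $R$ is not constant and $S>0$. By compactness, $S\ge5\eta$ for all such solutions and some $\eta>0$. Rescaling time gives, for every solution and all constants $u_i$,
$$\int_t^{t+1/\mu(t)}\sum_i\|R^\top r_i-u_i\|^2\ge\frac{5\eta}{\mu(t)}.$$
Suppose $\sup\|\Omega\|+\|D\|>B$ with $B$ large. Then $\mu\ge2$ on $[0,1]$: either $\|D\|\ge4$, or $\|J\Omega\|$ changes at rate less than $4$ and stays large. Consecutive intervals of the displayed form cover $[0,1/2]$ while staying in $[0,1]$. Hence $S\ge5\eta/2$. $\blacksquare$

Fix an integer $M\ge1$ and a large integer $\tau$. Constants $c',C',B'$ may depend on $\sigma,H,M$, but not on $\tau$. While the torque is $-\hat d$, rescaling time by $\tau$ turns (2) into the system of Lemma 6, with rate $\tau\Omega$ and disturbance $\tau^2\tilde d$.

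**Algorithm 1** (one cycle, of length $(M+1)\tau$).

1. *Hover.* Apply the torque $-\hat d$ for time $\tau$. Estimate $S$ from the rescaled vector measurements, corrected by $\hat b_i$. The test *passes* if the estimate is at most $\eta$.
2. *If the test passes, fly.* Fit the rescaled vector record, using the candidates allowed by the conclusion of Lemma 6. Update $\hat d$ accordingly and project it onto the ball of radius $\gamma$. From the fitted terminal state $(\hat R,\hat\Omega)$, follow a plan of duration $M\tau$ using (10) with $\kappa=0$.
3. *Otherwise, reset.* Damp for time $M\tau-1$. Draw $\hat\Omega$ and $\hat d$ independently and uniformly from the balls of radii $B'$ and $\gamma$. For one time unit, use (10) with $\kappa=0$ and with $\Omega_n$ decreasing linearly from $\hat\Omega$ to zero.

An *epoch* consists of $\tau^{50}$ cycles followed by damping for time $\tau$. Denote its length by $T_e$. The controller first calibrates to $\mathbb E\|\hat b_i-b_i\|^2\le e^{-\tau}$, and damps until $\mathbb E[(\Omega^\top J\Omega)^2]\le C_\sigma+1$ for all instances. It then damps for a further time uniform on $[0,T_e]$, and repeats epochs forever, starting with $\hat d=0$.

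**Theorem 5.** *For a triaxial body and all $\sigma>0$, $H\geq0$, we have $\mathcal E(\sigma,H)\le C/(1+H)$.*

*Proof.* Use the plan of Lemma 5 if $H\ge2$, and the rest plan otherwise. Put $\zeta=\tau^{-1/4}$.

Call a hover *clean* if the rescaled integrated vector measurements are in error by at most $\zeta$ throughout. By Gaussian tail bounds and the calibration, a hover fails to be clean with probability at most $C'e^{-c'\sqrt\tau}$.

Call the state *locked* if $\tau\|\Omega\|+\tau^2\|\tilde d\|\le\eta_1$. A hover that starts locked has $S\le C\eta_1^2$. Fix $\eta_1$ so small that, for large $\tau$, such a hover passes whenever it is clean.

*Step 1: a clean passing hover leads to an accurate flight.* In this case $S\le\eta+C\zeta\le2\eta$. Lemmas 6 and 4 give
$$\|\hat R-R\|+\tau\|\hat\Omega-\Omega\|+\tau^2\|\tilde d\|\le C\zeta\tag{15}$$
at the start of the flight. Let $X$ be the running supremum of $\tau\|\Omega-\Omega_n\|$ during the flight. The transition matrices of the plan are bounded by $C'$. Variation of constants in (11), with $\kappa=0$, therefore gives $X\le C'(\zeta+X^2)$. By continuity, for large $\tau$,
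$$\tau\|\Omega-\Omega_n\|+\|R-R_n\|\le C'\zeta\tag{16}$$
throughout the flight. In particular, the flight ends locked.

*Step 2: moments.* Outside damping, the torque is bounded by $C'$. By (1) and (13), the $L^4$ norm of $(\Omega^\top J\Omega)^{1/2}$ increases by at most $C'\tau$ per cycle. Hence $\|\Omega\|_{L^4}\le C'k\tau$ during cycle $k$ of an epoch. The final damping restores the bound $\mathbb E[(\Omega^\top J\Omega)^2]\le C_\sigma+1$. All estimates therefore apply to every epoch, conditionally on the initial delay.

*Step 3: acquisition.* Suppose a reset starts with $(\Omega^\top J\Omega)^2\le e^{\tau/2}$. By (13), $B'$ can be chosen so that its damping ends with $\|\Omega\|\le B'$ with probability at least $1/2$. The six-dimensional guess is then within $c'\tau^{-2}$ of $(\Omega,d)$ with probability at least $c'\tau^{-12}$. In that case, (11) shows that the reset ends locked. By Step 2, the assumed starting bound holds for all resets of the epoch, except with probability $C'e^{-c'\tau}$.

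Let $\mathcal G$ be the event that all hovers of the epoch are clean and one of the first $\tau^{13}$ tests passes. The preceding bounds give
$$\mathbb P(\mathcal G^c)\le C'e^{-c'\sqrt\tau}+(1-c'\tau^{-12})^{\tau^{13}-1}\le C'e^{-c'\sqrt\tau}.$$
On $\mathcal G$, every cycle after the first $\tau^{13}$ starts locked, passes and satisfies (16).

*Step 4: the error.* We bound $\mathbb E\ell$ by a function of the position within the epoch alone. The symbol $o(1)$ refers to $\tau\to\infty$, uniformly over instances.

- During the first $\tau^{13}$ cycles, $\mathbb E\ell\le C'\tau^{28}$. Their total contribution is at most $C'\tau^{42}=o(T_e)$.
- During later cycles, $\mathcal G^c$ contributes $o(1)$, by Step 2 and the Cauchy–Schwarz inequality. On $\mathcal G$, we have $\ell=o(1)$ while a flight follows the reference, and $\ell\le C$ at all other times.
- The final damping starts with $\mathbb E\|\Omega\|^2=o(1)$, for the same reasons. It contributes at most $C'\tau=o(T_e)$.

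The average of this bound over an epoch is at most $C/M+C/(1+H)+o(1)$. The random delay makes the position of any large time $t$ uniform within its epoch. Thus $\limsup\mathbb E\ell(t)$ obeys the same bound. Take $M=\lceil1+H\rceil$ and $\tau$ large. $\blacksquare$

### D. Axisymmetric Bodies

**Theorem 6.** *For an axisymmetric body and every $\sigma>0$, $\mathcal E(\sigma,0)=0$.*

*Proof.* Relabel the axes so that $f(x)=\alpha x_3\,\mathbf e_3\times x$ for some real $\alpha$.

First, $W_b$ can be calibrated to any accuracy. Run the controller of Section V-C with the rest plan, for which Steps 1–4 hold for every body. On $\mathcal G$, after the first $\tau^{13}$ cycles, $\|\Omega\|\le C'/\tau$ in all hovers and flights. So the long-run average of $\mathbb E\|\Omega\|^2$ tends to zero as $\tau\to\infty$. For a large $\tau$ and a long run, $Y_0(t)/t$ therefore estimates $W_b$ with arbitrarily small mean-square error. Use this as a further preliminary phase.

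Next, $\Omega_3(t)=\Omega_3(0)+(d_3t+U_3(t))/J_3$. Hence
$$Y_{0,3}(t)-J_3^{-1}\int_0^tU_3=(\Omega_3(0)+W_{b,3})\,t+\frac{d_3t^2}{2J_3}+\sigma\beta_{0,3}(t).$$
The values at $t/2$ and $t$ determine $\Omega_3(t)+W_{b,3}$ and $d_3$ with mean-square error $O(\sigma^2/t)$.

Now fix the parameter $\tau$ of the main controller. After a sufficiently long and accurate preliminary phase, $\Omega_3$ and $d_3$ can be estimated at the end of every hover with mean-square error at most $e^{-\tau}$. Modify Algorithm 1 as follows.

- Before each flight, replace $\hat\Omega_3$ and $\hat d_3$ by these estimates, clipped to $[-1,1]$ and $[-\gamma,\gamma]$. Count a hover as clean only if both unclipped errors are also at most $\tau^{-4}$.
- In the first unit of the plan, interpolate from $\hat\Omega$ to $\Omega_d(t)$. In the second, join the reference by (14). Then follow it, and brake in the last unit. No preview is needed.

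During a flight, $x=\Omega-\Omega_n$ satisfies
$$\dot x=\alpha\Omega_3\,\mathbf e_3\times x+\alpha x_3\,\mathbf e_3\times\Omega_n+J^{-1}\tilde d.$$
After a clean passing hover, $\dot x_3=\tilde d_3/J_3$ gives $|x_3|\le C'\tau^{-3}$. The first term is orthogonal to $x$, so $\frac d{dt}\|x\|\le C(|x_3|+\|\tilde d\|)$. Together with (15), this proves (16).

Steps 2–4 are unchanged, and each flight is off the reference for only three time units. Thus $\mathcal E(\sigma,0)\le C/M$ for every $M$. $\blacksquare$

A controller may ignore its preview. Theorems 4–6 therefore give all the upper bounds in Theorem 1, and complete its proof.

## VI. Conclusion

For a triaxial body with known inertia, constant biases and disturbance, and white noise on all sensors, no controller with finite preview can turn ultimate boundedness of the attitude and rate error into mean-square convergence for all admissible references. The best worst-case ultimate error has order $\min\{\sigma^2,1/(1+H)\}$. Preview improves this order only beyond a horizon of order $\sigma^{-2}$. For an axisymmetric body the infimum is zero, even without preview.

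The constants have not been optimized. The lower bounds concern attitude and rate together, and make no claim about attitude error alone. Whether the order $\sigma\sqrt T$ of Theorem 3 can be attained remains open.

## References

[1] H. A. Hashim and K. G. Vamvoudakis, "Adaptive neural network stochastic-filter-based controller for attitude tracking with disturbance rejection," *IEEE Trans. Neural Netw. Learn. Syst.*, 2022, arXiv:2206.12476.

[2] R. Mahony, T. Hamel, and J.-M. Pflimlin, "Nonlinear complementary filters on the special orthogonal group," *IEEE Trans. Autom. Control*, vol. 53, 2008.

[3] J. Thienel and R. M. Sanner, "A coupled nonlinear spacecraft attitude controller and observer with an unknown constant gyro bias and gyro noise," *IEEE Trans. Autom. Control*, vol. 48, 2003.

[4] G. N. Nair and R. J. Evans, "Stabilizability of stochastic linear systems with finite feedback data rates," *SIAM J. Control Optim.*, vol. 43, 2004.

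[5] J. H. Braslavsky, R. H. Middleton, and J. S. Freudenberg, "Feedback stabilization over signal-to-noise ratio constrained channels," *IEEE Trans. Autom. Control*, vol. 52, 2007.

[6] N. Wan, D. Li, and N. Hovakimyan, "An information-theoretic analysis of continuous-time control and filtering limitations by the I-MMSE relationships," arXiv:2201.00995.

[7] N. Garcia, C. Kawan, and S. Yüksel, "Ergodicity conditions for controlled stochastic nonlinear systems under information constraints: A volume growth approach," arXiv:1912.06351.

[8] C. Kawan, "Control of chaos with minimal information transfer," arXiv:2003.06935.

[9] J. Chen, Z. Ren, S. Hara, and L. Qiu, "Optimal tracking performance: Preview control and exponential signals," *IEEE Trans. Autom. Control*, vol. 46, 2001.

[10] H. Furstenberg, "Noncommuting random products," *Trans. Amer. Math. Soc.*, vol. 108, 1963.

[11] Y. Yomdin, "Volume growth and entropy," *Israel J. Math.*, vol. 57, 1987.

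[12] J. Bochi, "Genericity of zero Lyapunov exponents," *Ergodic Theory Dynam. Systems*, vol. 22, 2002.

[13] I. Karatzas and S. E. Shreve, *Brownian Motion and Stochastic Calculus*, 2nd ed. Springer, 1991.

[14] V. Jurdjevic and H. J. Sussmann, "Control systems on Lie groups," *J. Differential Equations*, vol. 12, 1972.
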